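\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zh}{\widehat{Z}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\T}{^{\mathrm{T}}}

\title{A Tightness Criterion and Four Convergence Regimes for the Standard Semidefinite Hierarchy in ReLU Network Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
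\maketitle

\begin{abstract}
\noindent
Verifying a ReLU neural network amounts to solving a quadratically constrained quadratic program (QCQP) with three constraints per neuron. DeepSDP is the first level of the Lasserre hierarchy of semidefinite relaxations for this QCQP. We give a necessary and sufficient condition for some level of the hierarchy to be tight, and we determine the decay of the gap when no level is tight. The results cover every depth and all weights, affine objectives, and ellipsoidal or rectangular input sets with nonempty interior. Affine cuts may be added. As the order $r$ grows, the gap of a fixed instance is either eventually zero, or $e^{-\Theta(r\log r)}$, or $e^{-\Theta(r)}$, or $\Theta(r^{-2})$. The case is decided by Karush-Kuhn-Tucker multipliers, taken relative to the affine pieces of the network, along the Zariski closure of the optimal set. All four cases occur with two inputs and at most six neurons. In particular, no level is tight on an open set of two-neuron networks over a disk, contrary to a recent claim for single-layer networks. We also show that exponentially many polynomial cuts can be needed to make the hierarchy tight for all objectives of one network.
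\end{abstract}

\section{Introduction}\label{sec:intro}

A neural network (NN) used in a safety-critical task should come with a proof that its output remains safe when the input is perturbed. Semidefinite programming (SDP) relaxations produce such proofs, but a relaxation with a gap can fail to certify a safe network. We determine when the standard hierarchy of SDP relaxations closes this gap, and how fast the gap shrinks otherwise.

The networks in question have $L$ hidden layers,
\begin{equation}\label{eq:nn}
x^{k+1}=\varphi(W^kx^k+b^k)\quad(k=0,\dots,L-1),\qquad f(x^0)=W^Lx^L+b^L,
\end{equation}
where $x^k\in\R^{n_k}$ and the rectified linear unit (ReLU) $\varphi(t)=\max\{0,t\}$ acts on each coordinate. Let $p_i$ be the output of neuron $i$, let $w_i$ be its pre-activation, and put $q_i=p_i-w_i$. Then $p_i=\varphi(w_i)$ is equivalent to
\begin{equation}\label{eq:relu}
p_i\ge0,\qquad q_i\ge0,\qquad p_iq_i=0 .
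\end{equation}
Minimizing $c\T f(x^0)$ over an ellipsoid or a rectangle is therefore a quadratically constrained quadratic program (QCQP). Its optimal value gives the smallest half-space with normal $c$ that contains all outputs.

SDP relaxations of this QCQP were introduced by Raghunathan et al.~\cite{RSL} and, in dual form under the name DeepSDP, by Fazlyab et al.~\cite{FMP}. Zhang~\cite{Zhang} studied tightness for a least-squares variant. Azuma, Kim and Yamashita~\cite{AKY1} asked when DeepSDP itself is tight. They treated single-layer NNs by a two-stage decomposition and the Karush-Kuhn-Tucker (KKT) conditions, and their paper is our starting point.

DeepSDP with the constraints \eqref{eq:relu} is the first level of the hierarchy of Lasserre~\cite{Las}. Higher levels were applied to verification by Newton and Papachristodoulou~\cite{NP}, and tightness of a sparse second level was studied in~\cite{AKY2} for single-layer NNs whose input-sharing graph is a matching. The general theory does not say whether some level is tight. The finite convergence theorem of Nie~\cite{Nie} requires linearly independent active gradients, which fails at every point satisfying \eqref{eq:relu}. It also requires isolated minimizers, as does the local-global principle behind it~\cite{Sch,Mar}, whereas a ReLU network can be constant on a whole region. General degree bounds~\cite{BM,Blo} estimate the gap from above, but do not identify its behavior on a given instance.

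Our main contribution is a classification of all instances with an affine objective and an input set satisfying Assumption~\ref{asm:input}. The optimal set $Z$ is a finite union of convex sets. Let $\Zh$ be the union of their affine hulls, which is the Zariski closure of $Z$. We use KKT multipliers for which stationarity is required only along the affine pieces of the network (Definition~\ref{def:mult}). Theorem~\ref{thm:main} shows that the gap at order $r$ is
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item zero for large $r$, if multipliers exist on $\Zh$ and can be chosen locally constant in the sense of Definition~\ref{def:mult};
\item $e^{-\Theta(r\log r)}$, if multipliers exist on $\Zh$ but admit no such choice;
\item $e^{-\Theta(r)}$, if multipliers exist on $Z$ but not on all of $\Zh$;
\item $\Theta(r^{-2})$, if some minimizer has no multiplier.
\end{enumerate}
The constants depend on the instance. Nothing is assumed about the depth, the weights or the biases. Cases (ii) and (iii) show that infeasible points can decide tightness. We know of no earlier polynomial optimization problem with the rate in (ii).

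For single-layer NNs with distinct switching hyperplanes, the criterion reduces to a condition on the neurons with negative output weight (Theorem~\ref{thm:single}). It yields an open set of two-neuron NNs over a disk for which no order is tight. Finite convergence, which is generic in polynomial optimization~\cite{Nie}, is thus not generic in verification. The same example shows that \cite[Theorem~5.6]{AKY1}, which asserts a rank-1 solution for every single-layer NN with an ellipsoidal input set, does not hold as stated.

Several ingredients are borrowed. The necessity of the KKT conditions at minimizers for an exact certificate is observed in~\cite{Nie}. The reductions in Section~\ref{ssec:red} follow the method of Scheiderer~\cite{Sch} and Marshall~\cite{Mar}, and for finite $Z$ case (i) is close to their local-global principle. Lower bounds from polynomial inequalities go back to Stengle~\cite{Ste}, who found the rate $r^{-2}$, up to logarithms, in a univariate example. Exponential upper bounds in a different setting appear in~\cite{BR}.

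Section~\ref{sec:prelim} defines the hierarchy, and Section~\ref{sec:kkt} introduces the multipliers. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds that make up the classification. Section~\ref{sec:ex} treats single-layer NNs, examples and valid cuts, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $N=n_1+\dots+n_L$ and $n=n_0+N$. All polynomials are real and, unless stated otherwise, in the variable $x=(x^0;\dots;x^L)\in\R^n$. In particular $p_i$, $q_i$ and $w_i$ are affine polynomials. For $U\subseteq\R^n$, $I(U)$ is the ideal of polynomials vanishing on $U$, and $(a)$ is the ideal generated by $a$. We abbreviate sum of squares to SOS. A \emph{quadratic module} is a set of polynomials that contains $1$ and is closed under addition and under multiplication by squares. Positive constants $C$, and those implied by $O$, $\Omega$ and $\Theta$, depend on the instance but not on the order, and may change from line to line.

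\subsection{The SDP hierarchy for verification}

\begin{assum}\label{asm:input}
The input set is $\XC=\{x^0\mid g_1(x^0)\ge0,\dots,g_m(x^0)\ge0\}$. The $g_j$ are concave polynomials of degree at most two, they are all positive at some point, and their sum is strictly concave.
\end{assum}

An ellipsoid with nonempty interior satisfies the assumption. So does a rectangle, written as $\rho_j^2-(x^0_j-\hat x_j)^2\ge0$ with $\rho_j>0$.

Let $K\subset\R^n$ be the compact set of all $x$ that satisfy \eqref{eq:nn} with $x^0\in\XC$. Let $\GC$ be the list of all $g_j$, $p_i$ and $q_i$. It may also contain finitely many affine cuts, that is, affine polynomials nonnegative on $K$, such as interval bounds and triangle inequalities. For an affine objective $h$, the verification QCQP is
\begin{equation}\label{eq:qcqp}
\theta=\min\{h(x)\mid g(x)\ge0\ (g\in\GC),\ \ p_i(x)q_i(x)=0\ (i=1,\dots,N)\}.
\end{equation}
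Its feasible set is $K$. We put $F=h-\theta$ and $Z=\{x\in K\mid F(x)=0\}$.

For $r\ge1$, let $\QC_r$ be the cone of polynomials
\[
\sigma_1+\sum_{g\in\GC}\sigma_g\,g+\sum_{i=1}^N\tau_i\,p_iq_i ,
\]
where $\sigma_1$ and the $\sigma_g$ are SOS, the $\tau_i$ are arbitrary, and every term has degree at most $2r$. The relaxation of order $r$ is the SDP $\sup\{d\mid h-d\in\QC_r\}$. Its gap is
\[
\eps_r=\inf\{\eps\mid F+\eps\in\QC_r\}\ \ge0,
\]
which is nonincreasing in $r$. The relaxation is \emph{tight} if $\eps_r=0$. For $r=1$ the multipliers $\sigma_g$ $(g\in\GC)$ and $\tau_i$ are scalars, and we recover DeepSDP for a half-space, without the cuts that couple pairs of neurons.

\subsection{Elementary certificates}

We often bound products by repeated use of the identity
\begin{equation}\label{eq:tele}
1-a^2b^2=(1-a^2)+a^2(1-b^2).
\end{equation}
For $a=\sum_\alpha a_\alpha x^\alpha$ and $R>0$, let $\|a\|_R=\sum_\alpha|a_\alpha|R^{|\alpha|}$. This norm is submultiplicative.

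\begin{lemma}\label{lem:norm}
There is $R>0$ such that $R^2-\|x\|^2\in\QC_1$, and $\|a\|_R\pm a\in\QC_r$ whenever $\deg a\le2r$.
\end{lemma}

\begin{proof}
By strict concavity, $C'-\|x^0\|^2-C\sum_jg_j$ is a nonnegative quadratic, hence SOS, for suitable $C$ and $C'$. Next, $w_i^2-p_i^2=q_i^2-2p_iq_i\in\QC_1$, and $C(1+\|x^k\|^2)-\|W^kx^k+b^k\|^2$ is SOS for large $C$. The first claim follows by induction on the layers.

A monomial in $x/R$ of degree at most $2r$ is a product $uv$ of two such monomials of degree at most $r$. By \eqref{eq:tele}, $1-u^2$ and $1-v^2$ lie in $\QC_r$. So does $2(1\pm uv)=(u\pm v)^2+(1-u^2)+(1-v^2)$. Summing over monomials gives the second claim.
\end{proof}

Thus $1$ is an interior point of $\QC_r$ among the polynomials of degree at most $2r$. By separation, the dual (moment) form of the relaxation has the same gap $\eps_r$. Moreover, the closure $\MC_r$ of $\QC_r$ consists of the $a$ with $a+\eta\in\QC_r$ for all $\eta>0$. Hence
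\[
\eps_r\le\eps\iff F+\eps\in\MC_r .
\]
We have $a^2\MC_r\subseteq\MC_{r+\deg a}$, so $\MC=\bigcup_r\MC_r$ is a quadratic module. After scaling $h$, we assume $\|F\|_R\le1$ through Section~\ref{sec:lower}. Then $1\pm F\in\QC_1$, and $0\le F\le1$ on $K$.

We use the following classical results.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item\label{f:put} (Putinar~\cite{Put}.) If a finitely generated quadratic module contains $R^2-\|x\|^2$ for some $R$, it contains every polynomial that is positive where all its generators are nonnegative. In particular, polynomials positive on $K$ lie in $\MC$. Applied to a product of circles, the theorem shows that a strictly positive trigonometric polynomial is a sum of squares of real trigonometric polynomials.
\item\label{f:uni} A univariate polynomial nonnegative on $\R$ is SOS. If $\psi$ has degree $d$ and is nonnegative on $[0,1]$, then $\psi=t\sigma+(1-t)\tilde\sigma$ with SOS $\sigma,\tilde\sigma$ of degree at most $d$ (Markov--Luk\'acs). Hence $\psi(u)\in\MC_{r+d}$ if $u$ is affine and $u,1-u\in\MC_r$.
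\item\label{f:ineq} (Markov, Bernstein, Chebyshev; see~\cite{BE}.) If $\deg\psi\le d$ and $|\psi|\le1$ on $[-1,1]$, then $|\psi'|\le d^2$ on $[-1,1]$, $|\psi'(0)|\le d$, and $|\psi(t)|\le|2t|^d$ for $|t|\ge1$. Taking inner products with unit vectors extends these bounds to vector-valued $\psi$.
\end{enumerate}
Finally, for $k\ge1$ let $A_k$ be the polynomial of degree $k$ with
$A_k(\sin^2\vartheta)=\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta}$. It satisfies
\begin{equation}\label{eq:kernel}
A_k(0)=1,\qquad A_k(t)^2\le1,\qquad tA_k(t)^2\le k^{-2}\qquad(0\le t\le1).
\end{equation}

\section{KKT conditions along the optimal set}\label{sec:kkt}

\subsection{Sheets and multipliers}

A \emph{selection} $\omega$ picks one of $p_i,q_i$ for each neuron. The affine subspace $P_\omega$ on which the picked polynomials vanish is the graph of an affine function of $x^0$. The set $K\cap P_\omega$ is closed and convex, and these sets cover $K$.

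\begin{definition}
The subspace $P_\omega$ is a \emph{sheet} if $K\cap P_\omega$ has nonempty interior in $P_\omega$. An \emph{optimal flat} is the affine hull of a nonempty set $Z\cap P$, where $P$ is a sheet. We write $V$ for the union of the sheets, $\Zh$ for the union of the optimal flats, and $V_g$ for the union of the sheets on which $g\in\GC$ is not identically zero.
\end{definition}

A sheet is an affine piece of the network, extended to all inputs. Since $\XC$ is the closure of its interior, the full-dimensional activation regions cover it. Therefore $K\subseteq V$ and $Z\subseteq\Zh\subseteq V$, and we have $I(K)=I(V)$ and $I(Z)=I(\Zh)$. Note that $F=0$ on $\Zh$, although points of $\Zh$ need not be feasible.

\begin{definition}\label{def:mult}
A vector $\lambda\in\R_+^{\GC}$ is a \emph{multiplier at} $v\in\Zh$ if $\lambda_g\,g(v)=0$ for all $g\in\GC$ and
\[
\nabla h-\sum_{g\in\GC}\lambda_g\nabla g(v)\quad\text{is orthogonal to every sheet through }v .
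\]
A family $(\lambda(v))_{v\in\Zh}$ of multipliers is \emph{coherent} if, for each $g\in\GC$, the number $\lambda_g(v)$ is constant on every connected component of $\Zh\cap V_g$.
\end{definition}

An ordinary KKT multiplier of \eqref{eq:qcqp} is a multiplier in this sense, because $p_iq_i$ vanishes on every sheet. Our notion also takes account of equations that hold on $K$ without being listed in \eqref{eq:qcqp}. If $v\notin V_g$, then $g$ vanishes on all sheets through $v$, and $\lambda_g(v)$ plays no role.

\subsection{Three reductions}\label{ssec:red}

The first lemma shows that the hierarchy discovers the unlisted equations.

\begin{lemma}\label{lem:supp}
We have $I(K)\subseteq\MC$. There is also $s\ge1$ with $I(Z)^s\subseteq\MC+(F^2)$.
\end{lemma}

\begin{proof}
Let $(\MC',K')$ be either $(\MC,K)$ or $(\MC+(F^2),Z)$. Since $\MC'$ is a quadratic module, $J=\MC'\cap-\MC'$ is an ideal. Let $\fp$ be a minimal prime over $J$. We recall a standard fact~\cite[Chapter~2]{Mar}:
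\begin{equation}\label{eq:prime}
a,b\in\MC',\quad a+b\in\fp\quad\Longrightarrow\quad a,b\in\fp .
\end{equation}
Indeed, minimality gives $u\notin\fp$ and an odd $j$ with $u^2(a+b)^j\in J$. Every term of the binomial expansion lies in $\MC'$. Hence $u^2a^j$ and $u^2b^j$ lie in $J\subseteq\fp$.

Let $E$ be the zero set of the affine polynomials in $\fp$. It is nonempty because $1\notin\fp$, and $I(E)\subseteq\fp$. Since $p_iq_i\in\fp$, the subspace $E$ lies in some $P_\omega$. In the second case, $F$ also vanishes on $E$.

Let $\GC_E$ list the $g\in\GC$ that are not identically zero on $E$. We claim that they are all positive at some point of $E$. If not, the theorem of the alternative for concave functions~\cite[Theorem~21.1]{Roc} gives weights $\lambda_g\ge0$, not all zero, with $\sum_{g\in\GC_E}\lambda_gg\le0$ on $E$. So there are affine $\ell_j$ with
\[
\sum_{g\in\GC_E}\lambda_gg+\sum_j\ell_j^2\in I(E)\subseteq\fp .
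\]
By \eqref{eq:prime}, $\fp$ contains every $\ell_j$ and every $g$ with $\lambda_g>0$. The $\ell_j$ then vanish on $E$, and so does $\sum\lambda_gg$. By concavity, each $g$ with $\lambda_g>0$ agrees on $E$ with an affine polynomial. That polynomial lies in $\fp$, so $g=0$ on $E$. This contradicts $g\in\GC_E$.

It follows that $K'$ contains a nonempty open subset of $E$, whence $I(K')\subseteq I(E)\subseteq\fp$. This holds for every minimal prime over $J$. Thus $I(K')^s\subseteq J$ for some $s$, which proves the second assertion.

For the first assertion, let $a\in I(K)$. Then $-a^{2s}\in\MC_r$ for some $r$. As in~\cite{Nie}, for every $\eta>0$ the polynomial $\eta+t+\eta^{1-2s}t^{2s}$ is nonnegative on $\R$, hence SOS. Substituting $t=a$ gives $a+\eta\in\MC_r$. Since $\MC_r$ is closed, $a\in\MC_r$.
\end{proof}

By Lemma~\ref{lem:norm}, $a\in\MC+(F^2)$ implies $a+BF^2\in\MC$ for some number $B\ge0$. The next lemma removes the term $BF^2$.

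\begin{lemma}\label{lem:square}
For every $B\ge0$ there is $k$ such that, for all $r\ge1$ and $\eta\ge0$,
\[
F+BF^2+\eta\in\MC_r\quad\Longrightarrow\quad\eps_{r+k}\le2\eta .
\]
\end{lemma}

\begin{proof}
Choose an integer $j$ with $2j\ge B+1$. Put $t=(1-F)^j$ and $b=\sum_{i=0}^{2j-1}(1-F)^i-Bt^2$. Both $b$ and $2-t^2$ are at least $1$ on $K$, so they lie in $\MC$ by \ref{f:put}. Now use the identity
\[
F+2\eta=t^2(F+BF^2+\eta)+F^2b+\eta(2-t^2).\qedhere
\]
\end{proof}

For $g\in\GC$ and $v\in\R^n$, let $g^v(x)=g(v)+\nabla g(v)\T(x-v)$. By concavity $g^v-g$ is a nonnegative quadratic, so $g^v\in\QC_1$. For each sheet that misses $v$, take an affine polynomial that vanishes on the sheet but not at $v$. Let $a_v$ be the product of these polynomials.

\begin{lemma}\label{lem:local}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\lambda$ is a multiplier at $v\in\Zh$, then $F=\sum_g\lambda_gg^v$ on every sheet through $v$, and $a_v^2F\in\MC$.
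\item For every complex zero $u$ of $I(Z)$ there is $v\in\Zh$ with $a_v(u)\ne0$ and the following property. If $v\in Y\cap P$ for an optimal flat $Y$ and a sheet $P$, then $u$ is a zero of $I(Y\cap P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The affine polynomial $F-\sum_g\lambda_gg^v$ vanishes at $v$, and its gradient is orthogonal to the sheets through $v$. So it vanishes on these sheets, and its product with $a_v^2$ lies in $I(V)\subseteq\MC$.

(b) Let $\Gamma=\{\operatorname{Re}u+t\operatorname{Im}u\mid t\in\R\}$, which is a line or a point. A real affine polynomial vanishes at $u$ exactly when it vanishes on $\Gamma$. Hence, for an affine subspace $E$, the point $u$ is a zero of $I(E)$ exactly when $\Gamma\subseteq E$. Since $I(Z)$ contains the product of the ideals of the optimal flats, $\Gamma$ lies in one of them. Choose $v\in\Gamma$ outside the finitely many subspaces $Y\cap P$ that do not contain $\Gamma$. Each factor of $a_v$ is nonzero at $v$, and therefore at $u$.
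\end{proof}

\section{Upper bounds on the gap}\label{sec:upper}

\subsection{Tightness under coherent multipliers}

\begin{prop}\label{prop:finite}
If a coherent family of multipliers exists, then $\eps_r=0$ for some $r$.
\end{prop}

\begin{proof}
For $g\in\GC$, let $U_{g,1},U_{g,2},\dots$ be the connected components of $\Zh\cap V_g$. There are finitely many, and each is a union of subspaces $Y\cap P$ with $Y$ an optimal flat and $P\subseteq V_g$ a sheet.

We first show that the polynomial $\lambda_g(v)g^v\in\QC_1$ is the same for all $v\in U_{g,j}$. This is clear if $g$ is affine. Otherwise $g$ is an input constraint, so $V_g=V$. Suppose that $\lambda_g(v)>0$ and that $v$ lies in the affine hull $Y$ of $Z\cap P$. On $Z\cap P$, the terms of the identity in Lemma~\ref{lem:local}(a) are nonnegative and have sum zero. Since $0\le g\le g^v$ there, $g^v-g$ vanishes on $Z\cap P$, and hence on $Y$. As $g^v-g\ge0$ on $\R^n$, its gradient also vanishes on $Y$. Thus $g^{v'}=g^v$ for all $v'\in Y$, and the claim follows by connectedness. Denote the common polynomial by $c_{g,j}$.

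We now glue these polynomials. With $s$ from Lemma~\ref{lem:supp}, put
\[
\fb=I(Z)^s+I(V),\qquad \fb_g=I(Z)^s+I(V_g).
\]
Since $c_{g,j}$ vanishes on the sheets not contained in $V_g$, we have $c_{g,j}\fb_g\subseteq\fb$. As in the proof of Lemma~\ref{lem:local}(b), every complex zero of $\fb_g$ is a zero of $I(\Zh\cap V_g)$. By the Nullstellensatz, $\prod_jI(U_{g,j})^{s'}\subseteq\fb_g$ for some $s'\ge1$. Disjoint affine subspaces have comaximal ideals, so the ideals $I(U_{g,j})^{s'}$ are pairwise comaximal for fixed $g$. By the Chinese remainder theorem, there is a polynomial $e_{g,j}$ congruent to $1$ modulo $I(U_{g,j})^{s'}$ and to $0$ modulo the others. Then $e_{g,j}(1-e_{g,j})\in\fb_g$, and so
\begin{equation}\label{eq:idem}
e_{g,j}(1-e_{g,j})\,c_{g,j}\in\fb .
\end{equation}

We claim that $G=F-\sum_{g,j}e_{g,j}^2c_{g,j}$ lies in $\fb$. It suffices to show that the ideal $\{e\mid eG\in\fb\}$ has no complex zero $u$. This ideal contains $\fb$, so any such $u$ is a zero of $I(Z)$. Take $v$ from Lemma~\ref{lem:local}(b), and put
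\[
e=a_v\prod_{(g,j):\ v\in U_{g,j}}e_{g,j}\prod_{(g,j):\ v\in V_g\setminus U_{g,j}}(1-e_{g,j}).
\]
By the choice of $v$, we have $e(u)=a_v(u)\ne0$. If $v\in V_g$, then \eqref{eq:idem} gives
\[
e\sum_je_{g,j}^2c_{g,j}\equiv e\,\lambda_g(v)g^v\pmod{\fb}.
\]
If $v\notin V_g$, then $g$ is affine and $a_vg\in I(V)$, so both sides lie in $\fb$. Therefore $eG\equiv e\,(F-\sum_g\lambda_g(v)g^v)\equiv0$ by Lemma~\ref{lem:local}(a). This contradicts the choice of $u$ and proves the claim.

By Lemma~\ref{lem:supp}, $F\in\MC+\fb\subseteq\MC+(F^2)$. Lemma~\ref{lem:square} with $\eta=0$ completes the proof.
\end{proof}

\subsection{Exponential and factorial convergence}

\begin{prop}\label{prop:exp}
If every point of $Z$ has a multiplier, then $\eps_r\le e^{-\Omega(r)}$ for large $r$.
\end{prop}

\begin{proof}
By compactness, there are finitely many $v\in Z$ such that $F+\sum_va_v^2>0$ on $K$. Let $S$ be a positive multiple of this polynomial with $S<1$ on $K$. Then $SF\in\MC$ by Lemma~\ref{lem:local}(a). Choose $\rho<1$ with $1-S<\rho$ on $K$. For $k\ge1$,
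\[
F+\rho^{2k}=SF\sum_{i=0}^{2k}(1-S)^i+(1-S)^{2k}\bigl(1+(1-S)F\bigr)+\bigl(\rho^{2k}-(1-S)^{2k}\bigr).
\]
The sum over $i$ is SOS by \ref{f:uni}. By \ref{f:put}, both $1+(1-S)F$ and $\rho^2-(1-S)^2$ lie in $\MC$. Using \eqref{eq:tele} for the last term, we find that all three terms lie in $\MC_{O(k)}$.
\end{proof}

To go faster, we combine the local certificates by a partition of unity made of squares. Squares of polynomials can sum to $1$ only if they are constant, so we use entire functions and truncate them. The positivity step below is the basic lemma of Kuhlmann, Marshall and Schwartz~\cite{KMS}, applied on a torus.

\begin{lemma}\label{lem:partition}
Let $t_1,\dots,t_\nu$ be polynomials with sum $1$. For each $k\ge1$ there are SOS polynomials $\beta_1,\dots,\beta_\nu$ of degree $O(k)$ with
\[
\|\beta_j\|_R\le C,\qquad\Bigl\|1-\sum_j\beta_jt_j^2\Bigr\|_R\le \frac{C^k}{k!},
\]
where $C$ does not depend on $k$.
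\end{lemma}

\begin{proof}
Consider real trigonometric polynomials in $\vartheta_1,\dots,\vartheta_{\nu-1}$, and put $\vartheta_\nu=\pi/2-\sum_{j<\nu}\vartheta_j$. By the addition formula, $1=\sin(\sum_j\vartheta_j)$ lies in the ideal generated by the $\sin\vartheta_j$. Raising this relation to the power $\nu+1$ gives $1=\sum_jc_j\sin^2\vartheta_j$ with trigonometric polynomials $c_j$. In particular, $S=\nu^{-1}\sum_j\sin^2\vartheta_j$ satisfies $0<S\le1$. For a sufficiently large integer $d$, all the trigonometric polynomials
\[
b_j=\frac1\nu\sum_{i=0}^{d-1}(1-S)^i+(1-S)^dc_j
\]
are strictly positive, and $\sum_jb_j\sin^2\vartheta_j=1$. By \ref{f:put}, $b_j=\sum_lb_{jl}^2$.

Substitute $\vartheta_j=\pi\xi_j/2$ and define the entire functions $\phi_{jl}(\xi)=b_{jl}\sin(\pi\xi_j/2)/\xi_j$. Then $\sum_{j,l}\xi_j^2\phi_{jl}(\xi)^2=1$ whenever $\sum_j\xi_j=1$. The Taylor series of $\phi_{jl}$ is dominated coefficientwise by that of $C\exp(C\sum_j\xi_j)$. After the substitution $\xi_j=t_j$, it therefore converges in the norm $\|\cdot\|_R$, extended to power series. Its terms of degree greater than $k$ in $\xi$ have total norm at most $C^k/k!$. Let $\phi_{jl}^{(k)}$ be the sum of the remaining terms, and take $\beta_j=\sum_l(\phi^{(k)}_{jl})^2$. Submultiplicativity gives both estimates.
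\end{proof}

\begin{prop}\label{prop:fact}
If every point of $\Zh$ has a multiplier, then $\eps_r\le e^{-\Omega(r\log r)}$ for large $r$.
\end{prop}

\begin{proof}
The set $D=\{a\mid a^2F\in\MC+(F^2)\}$ is closed under multiplication by polynomials. It contains $I(Z)^s$ by Lemma~\ref{lem:supp}, and it contains $a_v$ for all $v\in\Zh$ by Lemma~\ref{lem:local}(a). By Lemma~\ref{lem:local}(b), its elements have no common complex zero. The Nullstellensatz gives $1=t_1+\dots+t_\nu$ with $t_j\in D$.

Choose $B\ge0$ with $t_j^2F+BF^2\in\MC$ for all $j$. Multiply by the $\beta_j$ of Lemma~\ref{lem:partition} and add:
\[
\Bigl(\sum_j\beta_jt_j^2\Bigr)F+B\Bigl(\sum_j\beta_j\Bigr)F^2\in\MC_{O(k)} .
\]
Apply Lemma~\ref{lem:norm} to $(1-\sum_j\beta_jt_j^2)F$ and to $\sum_j\beta_j$. We obtain $F+B'F^2+C^k/k!\in\MC_{O(k)}$ with $B'$ independent of $k$. Lemma~\ref{lem:square} now gives a gap of at most $2C^k/k!$ at order $O(k)$.
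\end{proof}

\subsection{Quadratic decay for every instance}

\begin{prop}\label{prop:quad}
Every instance satisfies $\eps_r=O(r^{-2})$.
\end{prop}

\begin{proof}
\emph{Step 1: an exact penalty.} Let $\CC$ be the convex set defined by $x^0\in\XC$ and $p_i,q_i\ge0$ for all $i$. We have $p_i-\varphi(w_i)=\min\{p_i,q_i\}$. Since each layer is Lipschitz, any $x\in\CC$ lies within distance $C\sum_i\min\{p_i,q_i\}$ of the point of $K$ with the same input. Hence there is $\mu>0$ such that $F+\mu\sum_{y\in\omega}y\ge0$ on $\CC$ for every selection $\omega$. The set $\CC$ has a Slater point, and nonnegative quadratics are SOS. Convex duality therefore gives
\begin{equation}\label{eq:penalty}
F+\mu\sum_{y\in\omega}y\in\QC_1 .
\end{equation}

\emph{Step 2: a certificate with a weight.} Choose $M>0$ with $M\ge\|p_i\|_R$ and $M\ge\|q_i\|_R$ for all $i$. For $k\ge1$ put
\[
\delta=2^{-N},\qquad\chi_\omega=\prod_{y\in\omega}A_k(y/M),\qquad S=\delta\sum_\omega\chi_\omega^2 .
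\]
By \eqref{eq:kernel}, \ref{f:uni} and \eqref{eq:tele}, the cone $\MC_{O(k)}$ contains $1-\chi_\omega^2$, and it contains $Mk^{-2}-y\chi_\omega^2$ for $y\in\omega$.

For any univariate $\psi$, the polynomial $\psi(p_i)+\psi(q_i)-\psi(0)-\psi(p_i+q_i)$ is a multiple of $p_iq_i$. Hence, up to multiples of the $p_iq_i$ of degree $O(k)$,
\[
S/\delta=\prod_i\bigl(A_k(p_i/M)^2+A_k(q_i/M)^2\bigr)\equiv\prod_i\bigl(1+A_k((p_i+q_i)/M)^2\bigr).
\]
The right-hand side is $1$ plus an SOS. Together with \eqref{eq:penalty}, multiplied by $\chi_\omega^2$ and averaged over $\omega$, these facts show that
\begin{equation}\label{eq:weight}
1-S,\qquad S-\delta,\qquad SF+\mu NMk^{-2}\qquad\text{lie in }\MC_{O(k)} .
\end{equation}

\emph{Step 3: removing the weight.} Suppose that $F+\eps\in\MC_r$ with $0<\eps\le1$, and put $u=(F+\eps)/2$. Then $u,1-u\in\MC_r$. We perturb $u$ to an SOS, in the spirit of~\cite{LN}. The Chebyshev polynomial $T_k$ satisfies $T_k(1-2t)\ge1+2k^2|t|$ for $t\le0$. So $t+T_k(1-2t)^2/(4k^2)$ is nonnegative on $\R$, hence SOS. With $T=T_k(1-2u)$, it follows from \eqref{eq:weight} and \ref{f:uni} that
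\[
(1-S)u+\frac1{4k^2}=(1-S)\Bigl(u+\frac{T^2}{4k^2}\Bigr)+\frac{(1-T^2)+ST^2}{4k^2}\in\MC_{r+O(k)} .
\]
Combining this with \eqref{eq:weight} and the identity
\[
F+(1-\delta)\eps=SF+2(1-S)u+\eps(S-\delta),
\]
we get $F+(1-\delta)\eps+Ck^{-2}\in\MC_{r+O(k)}$. The constants do not depend on $r$, $k$ or $\eps$.

Take $k=\lceil(2C/(\delta\eps))^{1/2}\rceil$. The bound $\eps$ is then replaced by $(1-\delta/2)\eps$, while the order increases by $O(\eps^{-1/2})$. Start from $F+1\in\MC_1$ and repeat. The increments are bounded by a geometric series, so the bound $\eps=(1-\delta/2)^j$ is reached at order $O(\eps^{-1/2})$.
\end{proof}

\section{Lower bounds and the classification}\label{sec:lower}

\subsection{Approximate multipliers from a certificate}

Let $r$ be large and $\eps_r<\eps\le1$. Treating the constant $1$ as one more constraint, we have
\begin{equation}\label{eq:cert}
F+\eps=\sum_{g\in\GC\cup\{1\}}\sigma_g\,g\quad\text{on }V,\qquad\sigma_g=\|H_g\|^2,
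\end{equation}
where $H_g$ is a vector of polynomials of degree at most $r$. On $K$, each term satisfies $0\le\sigma_gg\le F+\eps$. For $v\in\Zh$, define the residual
\[
\Delta(v)=\nabla h-\sum_{g:\ g(v)=0}\sigma_g(v)\nabla g(v).
\]

\begin{lemma}\label{lem:res}
Let $v\in\Zh$, and let $d$ be parallel to a sheet through $v$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item We have $|\Delta(v)\T d|\le\sqrt\eps\,(2+\|v\|)^{Cr}\|d\|$. If $g(v)\ne0$, then also $\sigma_g(v)\le\eps\,(2+\|v\|)^{Cr}$. The constant $C$ does not depend on $v$.
\item If $v\in Z$, then $|\Delta(v)\T d|\le C\sqrt{r^2\eps\,(1+r^2\eps)}\,\|d\|$, where $C$ may depend on $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the sheet in question. Differentiating \eqref{eq:cert} along $d$ gives
\begin{equation}\label{eq:res}
\Delta(v)\T d=\sum_{g:\ g(v)\ne0}\Bigl(2g(v)\,H_g(v)\T\partial_dH_g(v)+\|H_g(v)\|^2\,\partial_dg(v)\Bigr),
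\end{equation}
where the sum includes $g=1$. Fix $g$ with $g(v)\ne0$.

(a) Let $Y$ be an optimal flat through $v$. The polynomial $g$ is not identically zero on $Y$, and it is nonnegative on $Z\cap Y$, which has nonempty interior in $Y$. So $g$ is bounded below by a positive constant on some ball of $Y$ contained in $Z$. On this ball $\|H_g\|\le C\sqrt\eps$. The growth bound in \ref{f:ineq}, on the line from the center of the ball to $v$, gives
\[
\|H_g(v)\|\le\sqrt\eps\,(2+\|v\|)^{Cr}.
\]
This is immediate if $Y$ is a point. In the same way, $\|H_g\|\le C$ on a ball of $P$ contained in $K$, so $\|H_g(x)\|\le(2+\|x\|)^{Cr}$ on $P$. Markov's inequality then gives $\|\partial_dH_g(v)\|\le(2+\|v\|)^{Cr}\|d\|$. There are finitely many triples $(g,Y,P)$, so the constants are uniform. Now use \eqref{eq:res}.

(b) The convex set $K\cap P$ contains $v$ and has nonempty interior in $P$. Hence $P-v$ has a basis of vectors $d$ such that the segment $[v,v+d]$ lies in $K$, and $g\ge g(v)/2$ on this segment for every $g$ with $g(v)>0$. It suffices to treat these $d$.

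Put $H(t)=H_g(v+td)$. Since $F(v+td)\le t$, we have $\|H(t)\|^2\le C(\eps+t)$ on $[0,1]$. By \eqref{eq:kernel}, $\|A_r(t)H(t)\|^2\le C(\eps+r^{-2})$ on $[0,1]$. Apply Markov's inequality to $A_rH$ and to $A_r$:
\[
\|H'(0)\|\le\|(A_rH)'(0)\|+|A_r'(0)|\,\|H(0)\|\le Cr^2\sqrt{\eps+r^{-2}} .
\]
Together with $\|H(0)\|\le C\sqrt\eps$ and \eqref{eq:res}, this proves the claim.
\end{proof}

\begin{prop}\label{prop:lower}
If some $v\in\Zh$ has no multiplier, then $\eps_r\ge e^{-Cr}$ for large $r$. If moreover $v\in Z$, then $\eps_r=\Omega(r^{-2})$. Both statements remain true when $\GC$ is enlarged by finitely many polynomials of any degree that are nonnegative on $K$, with multipliers defined for the enlarged list.
\end{prop}

\begin{proof}
Project onto the span of the directions of the sheets through $v$. The projections of the vectors $\nabla g(v)$ with $g(v)=0$ generate a closed cone, and by hypothesis it does not contain the projection of $\nabla h$. So the projection of $\Delta(v)$ is bounded away from zero, independently of the certificate. Apply Lemma~\ref{lem:res} and let $\eps\downarrow\eps_r$. The proof of Lemma~\ref{lem:res} used only that the constraints are fixed polynomials nonnegative on $K$, which gives the last assertion.
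\end{proof}

\subsection{Rigidity of very accurate certificates}

\begin{prop}\label{prop:rigid}
If no coherent family of multipliers exists, then $\eps_r\ge e^{-Cr\log r}$ for large $r$.
\end{prop}

\begin{proof}
Put $\eps=r^{-C_0r}$. Choose $C_0$ so large that both bounds in Lemma~\ref{lem:res}(a) tend to zero as $r\to\infty$, uniformly for $\|v\|\le2r^2$ and $\|d\|\le3r^2$. Suppose that $\eps_r<\eps$ for infinitely many $r$, and take a certificate \eqref{eq:cert} for each of them. We construct a coherent family.

In each sheet $P$, fix a point $x_P\in K\cap P$ at which every constraint not identically zero on $P$ is positive. Let $Y$ be an optimal flat, and let $v\in Y\cap P$ with $\|v\|\le2r^2$. Take $d=x_P-v$. Then $\nabla h\T d=F(x_P)\le1$. If $g(v)=0$, concavity gives $\nabla g(v)\T d\ge g(x_P)\ge0$. By Lemma~\ref{lem:res}(a),
\[
\sum_{g:\ g(v)=0}\sigma_g(v)\,g(x_P)\le1+o(1),\qquad \sigma_g(v)=o(1)\ \text{ if }g(v)\ne0 .
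\]
Thus, whenever $P\subseteq V_g$, we have $0\le\sigma_g\le C$ at all points of $Y\cap P$ of norm at most $2r^2$.

The degree of $\sigma_g$ is at most $2r$. By Bernstein's inequality on segments of half-length $r^2$, its derivatives along $Y\cap P$ are $O(1/r)$ at points of norm at most $r^2$. There are finitely many triples $(g,Y,P)$ with $P\subseteq V_g$. Along a subsequence, $\sigma_g$ therefore converges pointwise to a constant on each such $Y\cap P$.

Define $\lambda_g(v)=\lim\sigma_g(v)$ for $v\in\Zh\cap V_g$, and $\lambda_g(v)=0$ for $v\in\Zh\setminus V_g$. Then $\lambda_g$ is constant on the components of $\Zh\cap V_g$, and it vanishes where $g(v)\ne0$. Let $d$ be parallel to a sheet through a fixed $v\in\Zh$. Constraints with $v\notin V_g$ do not contribute to $\Delta(v)\T d$, and $\Delta(v)\T d\to0$. Hence $\lambda(v)$ is a multiplier at $v$, and the family is coherent. This contradicts the hypothesis.
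\end{proof}

\subsection{The tightness criterion}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:qcqp} for any ReLU network \eqref{eq:nn}, an affine objective, and an input set satisfying Assumption~\ref{asm:input}, with or without affine cuts. Exactly one of the following holds as $r\to\infty$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item A coherent family of multipliers exists, and $\eps_r=0$ for all large $r$.
\item Every point of $\Zh$ has a multiplier, no coherent family exists, and $\eps_r=e^{-\Theta(r\log r)}$.
\item Every point of $Z$ has a multiplier, some point of $\Zh$ has none, and $\eps_r=e^{-\Theta(r)}$.
\item Some point of $Z$ has no multiplier, and $\eps_r=\Theta(r^{-2})$.
\end{enumerate}
In particular, some order is tight if and only if a coherent family exists. If $Z$ is finite, only (i) and (iv) occur, and some order is tight if and only if every minimizer has a multiplier.
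\end{theorem}

\begin{proof}
The four conditions on the multipliers are exclusive and exhaustive. The upper bounds are Propositions~\ref{prop:finite}, \ref{prop:fact}, \ref{prop:exp} and~\ref{prop:quad}, respectively. The lower bound in (ii) is Proposition~\ref{prop:rigid}, and those in (iii) and (iv) are Proposition~\ref{prop:lower}. Since $\eps_r$ is nonincreasing, it is positive for every $r$ in cases (ii)--(iv). If $Z$ is finite, then $\Zh=Z$ and every family of multipliers is coherent.
\end{proof}

\section{Single-layer networks, examples and valid cuts}\label{sec:ex}

\subsection{Tightness for a single-layer network}

Let $L=1$, and write $h=\ell(x^0)+\sum_i\gamma_ip_i$ with $\ell$ affine.

\begin{assum}\label{asm:single}
The list $\GC$ contains no cuts, and the sets $\{w_i=0\}$ are pairwise distinct hyperplanes of $\R^{n_0}$.
\end{assum}

On a sheet, each neuron then has exactly one state: active ($q_i=0$) or inactive ($p_i=0$). We call $v\in V$ a \emph{concave point} if it lies on two sheets that give different states to some neuron with $\gamma_i<0$.

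\begin{theorem}\label{thm:single}
Let $L=1$, and suppose that Assumptions~\ref{asm:input} and~\ref{asm:single} hold. Some order is tight if and only if $\Zh$ contains no concave point. If $Z$ contains one, then $\eps_r=\Theta(r^{-2})$. If $\Zh$ contains one but $Z$ does not, then $\eps_r=e^{-\Theta(r)}$.
\end{theorem}

\begin{proof}
Suppose that $v\in\Zh$ is concave because of neuron $i$. A sheet passes through $v$ exactly when it has the same state as $v$ for each neuron $j$ with $w_j(v)\ne0$. Prescribing the corresponding signs of these $w_j$ defines a convex set $\XC'\subseteq\XC$ with nonempty interior. It is the union of the activation regions of the sheets through $v$.

If $v$ had a multiplier, Lemma~\ref{lem:local}(a) would express the objective on $\XC'$ as an affine function plus a nonnegative combination of the $\varphi(\pm w_j)$. The objective would be a convex function of the input on $\XC'$. However, $w_i$ takes both signs on $\XC'$, so its hyperplane contains an interior point of $\XC'$ that lies on no other hyperplane. Near that point the objective is an affine function plus $\gamma_i\varphi(w_i)$, which is not convex. Hence $v$ has no multiplier.

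Now suppose that $v\in\Zh$ is not concave. For each $i$ with $\gamma_i<0$, let $y_i\in\{p_i,q_i\}$ be the polynomial that vanishes on all sheets through $v$. Put
\[
F_y=F+\sum_{i:\ \gamma_i<0}|\gamma_i|\,y_i .
\]
Then $F_y\ge0$ on $K$, and the coefficient of every coordinate $p_i$ in $F_y$ is nonnegative. Thus $F_y\ge0$ on the set $\CC$ from the proof of Proposition~\ref{prop:quad}. By convex duality there is $\lambda^y\ge0$, depending only on $y=(y_i)$, such that $\sigma=F_y-\sum_g\lambda^y_gg\ge0$ on $\R^n$.

Let $v$ lie in the affine hull of $Z\cap P$. On $Z\cap P$ we have $F_y=0$. So $\sigma$ and all $\lambda^y_gg$ vanish there, and hence at $v$. It follows that $\nabla\sigma(v)=0$. Since $F_y=F$ on the sheets through $v$, the vector $\lambda^y$ is a multiplier at $v$.

If $\Zh$ has no concave point, then $y$ is constant on each optimal flat, and hence on each component of $\Zh$. The multipliers $\lambda^y$ then form a coherent family. Theorem~\ref{thm:main} gives all the assertions.
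\end{proof}

\subsection{All four cases occur}

\begin{example}[Cases (i), (iii) and (iv)]\label{ex:two}
Let the input $(s,t)$ range over the unit disk. For $0\le\alpha\le1/2$, take
\[
w_1=s,\qquad w_2=s+\alpha t-\tfrac12,\qquad h=p_1-p_2 .
\]
Since $w_2\le w_1$ on the disk, $\theta=0$, and the optimal inputs form the half-disk $s\le0$. There are three sheets: no neuron is active, only the first is active, or both are active. The set $\Zh$ is the first sheet. Its concave points are its intersections with the third sheet, where $w_1=w_2=0$.

For $\alpha=0$ there is no such point. For $\alpha>0$ there is exactly one, with input $(0,1/(2\alpha))$, and it is feasible only for $\alpha=1/2$. By Theorem~\ref{thm:single},
\[
\eps_r=\begin{cases}0\ \text{ for large }r,&\alpha=0,\\ e^{-\Theta(r)},&0<\alpha<1/2,\\ \Theta(r^{-2}),&\alpha=1/2.\end{cases}
\]
The middle case uses only that $\gamma_1>0>\gamma_2$, that $|\gamma_2|w_2<\gamma_1w_1$ on the disk, and that the two lines are nonparallel and meet the open disk. These conditions persist under small changes of all weights and biases.
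\end{example}

For $\alpha>0$, the first-order relaxation in Example~\ref{ex:two} has a positive gap, and hence no rank-1 optimal solution. This contradicts \cite[Theorem~5.6]{AKY1}. In the proof given there, the coefficients $m_j$ and $M_{ij}$ of the second-stage solution depend on the first-stage vectors, but they are held fixed when those vectors are projected onto a line.

\begin{example}[Case (ii)]
Let $(s,t)$ range over the disk of radius $2$ about the origin. Take two hidden layers,
\begin{gather*}
a=\varphi(-t-1),\qquad b=\varphi(t-1),\qquad u=\varphi(s+3),\\
y_1=\varphi(u-3+a),\qquad y_2=\varphi(u-3+b),\qquad y_3=\varphi(u-3),
\end{gather*}
and $h=y_1+y_2-y_3$. On every sheet $u=s+3$. Call a sheet left, middle or right according as its activation region lies in $t\le-1$, $|t|\le1$ or $t\ge1$. On left and middle sheets, $b=0$ and $h=y_1$. On middle and right sheets, $a=0$ and $h=y_2$. Thus $h=\varphi(s+a+b)$ on $K$, and $\theta=0$.

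A common point of a left and a right sheet would have both $t=-1$ and $t=1$, so there is none. At each point of $\Zh$, the unit vector of one of the constraints $y_1\ge0$, $y_2\ge0$ is therefore a multiplier.

Consider the line $\Gamma$ given by $s=a=b=y_1=y_2=y_3=0$ and $u=3$. It lies in the middle sheet with $y_1=y_2=y_3=0$, which is an optimal flat. It also lies in the middle sheet with $y_1=y_2=y_3=s$. In a coherent family, $\lambda_{y_2}$ would thus be constant on $\Gamma$.

Let $\lambda$ be a multiplier at the point of $\Gamma$ with $t=-1$. The disk constraint is inactive there, so Lemma~\ref{lem:local}(a) gives $h=\sum_g\lambda_gg$ on $K$ near this point. A constraint with $\lambda_g>0$ must vanish at all nearby feasible points with $s+a\le0$. Apart from constraints that are identically zero nearby, only $y_1,y_2,y_3$ do so. Locally, therefore,
\[
\varphi(s+a)=\lambda_{y_1}\varphi(s+a)+(\lambda_{y_2}+\lambda_{y_3})\varphi(s).
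\]
Taking $s=0<a$ gives $\lambda_{y_1}=1$, and then $s>0$ gives $\lambda_{y_2}=0$. By symmetry, $\lambda_{y_2}=1$ at the point of $\Gamma$ with $t=1$. No coherent family exists, and $\eps_r=e^{-\Theta(r\log r)}$.
\end{example}

\subsection{Valid cuts}

DeepSDP can be strengthened by the repeated-nonlinearity cuts $-(p_i-p_j)(q_i-q_j)\ge0$ of~\cite{FMP}. In Example~\ref{ex:two}, this cut has zero gradient at the concave point. By Proposition~\ref{prop:lower}, adding it changes none of the three rates. More generally, no small collection of cuts can serve all objectives of every network.

\begin{theorem}\label{thm:cuts}
For every $k\ge1$ there is a single-layer NN with $4k+1$ neurons on the unit ball of $\R^{3k}$, together with $2^k$ linear objectives, with the following property. If fewer than $2^k$ polynomials of any degree, nonnegative on $K$, are added to the constraints, then $\eps_r=\Theta(r^{-2})$ for at least one of the objectives.
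\end{theorem}

\begin{proof}
Let the inputs be $a_j,b_j,a_j'$ for $j=1,\dots,k$. The pre-activations are these inputs, the forms $b_j'=a_j+b_j-a_j'$, and $w_0=\sum_j(a_j+b_j)$. Their hyperplanes are distinct, so the coordinates of $x$ are linearly independent as functions on $K$.

For $J\subseteq\{1,\dots,k\}$, choose the neurons of $a_j,b_j$ if $j\in J$, and those of $a_j',b_j'$ otherwise. The $2k$ chosen pre-activations are linearly independent and have sum $w_0$. Let $h_J$ be the sum of the chosen outputs minus $p_0$. By subadditivity of $\varphi$, we have $h_J\ge0$ on $K$, and the origin is a minimizer.

Suppose that the origin has a multiplier for $h_J$. All sheets pass through the origin, so $h_J=\sum_g\lambda_g\ell_g$, where $\ell_g(x)=\nabla g(0)\T x$ and the sum is over constraints with $g(0)=0$. Each such $\ell_g$ is nonnegative on $K$, because $K$ is star-shaped about the origin. Some $\ell_g$ with $\lambda_g>0$ has a negative coefficient of $p_0$. This $g$ must be one of the added polynomials.

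The form $\ell_g$ vanishes at every point of $K$ where $h_J$ does. This includes the inputs in the two open cones where the chosen pre-activations are all negative or all positive. The hyperplane of each unchosen neuron, other than $w_0=0$, crosses these cones. So $\ell_g$ does not involve those neurons. The negative cone then shows that $\ell_g$ does not involve the inputs. The positive cone shows that $\ell_g$ is a positive multiple of $h_J$.

Different sets $J$ therefore require different added polynomials, and for some $J$ the origin has no multiplier. Proposition~\ref{prop:lower} gives the lower bound. The upper bound of Proposition~\ref{prop:quad} persists when constraints are added.
\end{proof}

\section{Conclusion}\label{sec:concl}

For ReLU networks of any depth, affine objectives, and input sets satisfying Assumption~\ref{asm:input}, the hierarchy that starts at DeepSDP is tight at some order exactly when KKT multipliers can be chosen coherently along the Zariski closure of the optimal set. Otherwise the gap decays at one of three rates, according to where this condition fails.

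The classification is structural. Applying it requires knowledge of the optimal set, and we have not bounded the first tight order in case (i). Such a bound, in terms of the conditioning of the network, is a natural next step. A second question concerns product cuts such as the repeated nonlinearities. Propositions~\ref{prop:quad} and~\ref{prop:lower} remain valid with these cuts, but we have not obtained a full classification for them.

\begin{thebibliography}{99}\small
\bibitem{AKY1} G.~Azuma, S.~Kim, and M.~Yamashita. Tight semidefinite relaxations for verifying robustness of neural networks. arXiv preprint, April 2025.
\bibitem{AKY2} G.~Azuma, S.~Kim, and M.~Yamashita. Order-2 tightness of block-sparse SOS relaxations for one-layer ReLU network verification with a matching input-sharing graph. arXiv:2607.20013, 2026.
\bibitem{BR} F.~Bach and A.~Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. \emph{SIAM J. Optim.}, 33, 2023.
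\bibitem{BM} L.~Baldi and B.~Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. \emph{Math. Program.}, 200, 2023.
\bibitem{Blo} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{FMP} M.~Fazlyab, M.~Morari, and G.~J. Pappas. Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming. \emph{IEEE Trans. Automat. Control}, 67, 2022.
\bibitem{KMS} S.~Kuhlmann, M.~Marshall, and N.~Schwartz. Positivity, sums of squares and the multi-dimensional moment problem II. \emph{Adv. Geom.}, 5, 2005.
\bibitem{Las} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11, 2001.
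\bibitem{LN} J.~B. Lasserre and T.~Netzer. SOS approximations of nonnegative polynomials via simple high degree perturbations. \emph{Math. Z.}, 256, 2007.
\bibitem{Mar} M.~Marshall. \emph{Positive Polynomials and Sums of Squares}. American Mathematical Society, 2008.
\bibitem{NP} M.~Newton and A.~Papachristodoulou. Sparse polynomial optimisation for neural network verification. arXiv:2202.02241, 2022.
\bibitem{Nie} J.~Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. \emph{Math. Program.}, 146, 2014.
\bibitem{Put} M.~Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.}, 42, 1993.
\bibitem{RSL} A.~Raghunathan, J.~Steinhardt, and P.~Liang. Semidefinite relaxations for certifying robustness to adversarial examples. In \emph{NeurIPS}, 2018.
\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
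\bibitem{Sch} C.~Scheiderer. Distinguished representations of non-negative polynomials. \emph{J. Algebra}, 289, 2005.
\bibitem{Ste} G.~Stengle. Complexity estimates for the Schm\"udgen Positivstellensatz. \emph{J. Complexity}, 12, 1996.
\bibitem{Zhang} R.~Y. Zhang. On the tightness of semidefinite relaxations for certifying robustness to adversarial examples. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\end{document}
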